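\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\hs}{h^{\star}}
\newcommand{\gs}{g^{\star}}
\newcommand{\gss}{g^{\star\star}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of the Closed-Form Relaxation\\
of $\ell_0$-Penalized Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elvira, Guyard and Herzet expressed in closed form the conjugate and the
biconjugate of an $\ell_0$-penalty plus a convex term, as well as their
subdifferentials and proximal operators. We give a short proof of all six
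formulas under the original hypotheses. The biconjugate and the convex term,
raised by the $\ell_0$-weight, are suprema of two functions that agree on a
half-line. One subgradient inequality tells on which side of its endpoint the
suprema are to be found. This yields the biconjugate and its subdifferential
together, with no separate analysis at the boundary of its domain. The
remaining operators follow in a few lines each.
\end{abstract}

\section{Introduction}

Many sparse estimation tasks lead to problems of the form
\begin{equation}\label{eq:problem}
  \min_{\mathbf{x}\in\R^n}\ f(\mathbf{A}\mathbf{x})+\sum_{i=1}^n g(x_i),
  \qquad g(x)=\lambda\|x\|_0+h(x),
\end{equation}
where $f$ is a convex loss, $\lambda>0$, and $\|x\|_0$ equals $0$ at the origin
and $1$ elsewhere. Branch-and-Bound solvers compute lower bounds for
\eqref{eq:problem} by replacing $g$ with its biconjugate $\gss$, or by passing
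to a dual problem that involves the conjugate $\gs$. They therefore need
explicit formulas for these two functions and for their first-order operators.

Such formulas were first used for particular penalties, notably a squared
$\ell_2$-norm \cite{PWE} and a bound constraint \cite{BBN}. Elvira, Guyard and
Herzet \cite{EGH} obtained them for every $h\colon\R\to\R\cup\{+\infty\}$
satisfying the hypotheses below.\footnote{We keep the labels of \cite{EGH}.
Its hypotheses (H0), on $f$, and (H4), coercivity of $h$, play no part in the
closed-form expressions.}
\begin{itemize}[leftmargin=48pt,itemsep=1pt]
  \item[(H1)] $h\ge h(0)=0$, and $h$ is finite at some positive point.
  \item[(H2)] $h$ is closed.
  \item[(H3)] $h$ is convex.
  \item[(H5)] $h$ is even.
\end{itemize}
Their formulas involve three parameters:
\begin{align}
  \tau&=\sup\{z\in\R_+\mid \hs(z)\le\lambda\},\label{eq:tau}\\
  \mu&=\begin{cases}
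    \sup\,\bigl(\partial\hs(\tau)\cap\R_+\bigr)
      &\text{if }\partial\hs(\tau)\neq\emptyset,\\
    +\infty&\text{otherwise,}\end{cases}\label{eq:mu}\\
  \kappa&=\begin{cases}
    \sup\,\bigl(\partial h(\mu)\cap\R_+\bigr)&\text{if }\mu<+\infty,\\
    +\infty&\text{otherwise.}\end{cases}\label{eq:kappa}
\end{align}
The central result is that $\gss(x)$ equals $\tau|x|$ for $|x|\le\mu$ and
$h(x)+\lambda$ for $|x|\ge\mu$.

This two-piece shape is familiar from fixed-charge problems. Frangioni and
coauthors \cite{FGGP,FFG} reach piecewise-convex relaxations by projecting the
perspective reformulation, under additional assumptions. Lee, Skipper and
Speakman \cite[Lemma~9]{LSS} describe the envelope geometrically, through a
line from the origin, for a positive continuous convex cost on a compact
interval $[\ell,u]$ with $\ell>0$. In the setting of \cite{EGH}, however, the
domain of $h$ may be unbounded or open, the line may never touch the graph of
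$h+\lambda$, and the slope and breakpoint have to be identified with
\eqref{eq:tau}--\eqref{eq:mu}. The only proof we know in this generality is
that of \cite[Appendices~A--F]{EGH}, which uses more than twenty auxiliary
statements. It first computes $\partial\gs$ from the rule for the
subdifferential of a maximum and a study of the endpoint of $\dom\hs$. It then
finds $\gss$ successively in the interior, on the boundary and outside of its
domain. Finally, it obtains $\partial\gss$ from one-sided derivatives.

\paragraph{Contributions.}
We reprove Propositions~2--7 of \cite{EGH}, that is, all of its closed-form
characterizations, from two short lemmas and textbook convex analysis. The
statements belong to \cite{EGH}, and the formula for $\gs$ from which we start
goes back to \cite[Proposition~1]{GHEA}. Our contribution is the route taken
from there. We compare the two maximization problems
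\[
  \gss(x)=\sup_{z}\,\{zx-\gs(z)\}
  \qquad\text{and}\qquad
  h(x)+\lambda=\sup_{z}\,\{zx-\hs(z)+\lambda\}
\]
directly. Their objectives agree for $z>\tau$. When $\mu$ is finite, the
inequality
\begin{equation}\label{eq:key}
  \forall x,z\in\R:\quad
  zx-\hs(z)+\lambda\ \le\ \tau x+(x-\mu)(z-\tau)
\end{equation}
lets us discard all $z>\tau$ if $x<\mu$, and all $z<\tau$ if $x>\mu$. It makes
no difference whether the suprema are finite or attained, so the boundary of
$\dom h$ needs no attention. Moreover, the maximizers are the subgradients, so
the same comparison gives $\partial\gss$. We need neither the maximum rule nor
one-sided derivatives, and $\partial\gs$ becomes a consequence rather than a
prerequisite.

\paragraph{Outline.}
Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:results}
states the six formulas. Appendix~\ref{app:facts} lists the standard facts we
use, and Appendices~\ref{app:param}--\ref{app:conj} contain the complete
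proofs.

\section{Notations and Conventions}\label{sec:notation}

We write $\R_+=[0,+\infty[$ and $[t]_+=\max(t,0)$. The indicator $\eta(\cdot)$
is $0$ when its argument is true and $+\infty$ when it is false. Let $\Gamma$
be the set of proper, closed and convex functions from $\R$ to
$\R\cup\{+\infty\}$. The conjugate of a function $\omega$ is
$\omega^\star(z)=\sup_x\{zx-\omega(x)\}$, and $\dom\omega$ is the set where
$\omega<+\infty$. For $x\in\dom\omega$, we let
\[
  \partial\omega(x)=\{z\in\R\mid \forall y\in\R:\
  \omega(y)\ge\omega(x)+z(y-x)\},
\]
and we set $\partial\omega(x)=\emptyset$ for all other $x$. For
$\omega\in\Gamma$, the point $\prox_\omega(x)$ is the unique minimizer of
$p\mapsto\omega(p)+\frac12(p-x)^2$. Intervals consist of real numbers only;
for instance, $[\tau,\kappa]$ means $[\tau,+\infty[$ when $\kappa=+\infty$.

\section{Characterization of the Relaxation and of its Conjugate}
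\label{sec:results}

Hypotheses (H1)-(H2)-(H3)-(H5) are in force from now on, unless stated
otherwise. Propositions~\ref{p:biconj}--\ref{p:proxconj} below are
Propositions~2--7 of \cite{EGH}, in the same order. We will see in
Appendix~\ref{app:param} that $0\le\tau<+\infty$ and $0<\mu\le+\infty$.

\subsection{Characterization of \texorpdfstring{$\gss$}{g**}}

We begin with the main formula and its first-order counterpart.

\begin{proposition}\label{p:biconj}
We have $\dom\gss=\dom h$ and, for all $x\in\R$,
\[
  \gss(x)=\begin{cases}
    \tau|x|&\text{if }|x|\le\mu,\\
    h(x)+\lambda&\text{if }|x|\ge\mu.
  \end{cases}
\]
\end{proposition}

\begin{proposition}\label{p:subbiconj}
For all $x\in\dom\gss$,
\[
  \partial\gss(x)=\begin{cases}
    [-\tau,\tau]&\text{if }x=0,\\
    \sign(x)\,\{\tau\}&\text{if }0<|x|<\mu,\\
    \sign(x)\,[\tau,\kappa]&\text{if }|x|=\mu,\\
    \partial h(x)&\text{if }|x|>\mu.
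  \end{cases}
\]
\end{proposition}

Both results come out of one argument, given in Appendix~\ref{app:main}. The
proximal operator is then checked against its optimality condition in
Appendix~\ref{app:prox}.

\begin{proposition}\label{p:proxbiconj}
For all $\gamma>0$ and $x\in\R$,
\[
  \prox_{\gamma\gss}(x)=\begin{cases}
    0&\text{if }|x|\le\gamma\tau,\\
    x-\gamma\tau\sign(x)&\text{if }\gamma\tau<|x|\le\gamma\tau+\mu,\\
    \prox_{\gamma h}(x)&\text{if }|x|>\gamma\tau+\mu.
  \end{cases}
\]
\end{proposition}

\subsection{Characterization of \texorpdfstring{$\gs$}{g*}}

The next formula is the starting point of all our proofs. It is established
first, in Appendix~\ref{app:param}.

\begin{proposition}\label{p:conj}
Even without \textup{(H5)}, we have $\gs=[\hs-\lambda]_+$ and
$\dom\gs=\dom\hs$. With \textup{(H5)}, the zeros of $\gs$ form the interval
$[-\tau,\tau]$.
\end{proposition}

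The last two statements are obtained by duality from
Propositions~\ref{p:subbiconj} and~\ref{p:proxbiconj}; see
Appendix~\ref{app:conj}.

\begin{proposition}\label{p:subconj}
If $h\equiv0$, then $\dom\gs=\{0\}$ and $\partial\gs(0)=\R$. Otherwise, for all
$z\in\dom\gs$,
\[
  \partial\gs(z)=\begin{cases}
    \{0\}&\text{if }|z|<\tau,\\
    \sign(z)\,[0,\mu]&\text{if }|z|=\tau,\\
    \partial\hs(z)&\text{if }|z|>\tau.
  \end{cases}
\]
\end{proposition}

\begin{proposition}\label{p:proxconj}
For all $\gamma>0$ and $z\in\R$,
\[
  \prox_{\gamma\gs}(z)=\begin{cases}
    z&\text{if }|z|\le\tau,\\
    \tau\sign(z)&\text{if }\tau<|z|\le\tau+\gamma\mu,\\
    \prox_{\gamma\hs}(z)&\text{if }|z|>\tau+\gamma\mu.
  \end{cases}
\]
\end{proposition}

\section{Conclusion}

The closed forms behind the Branch-and-Bound solver of \cite{EGH} rest on one
alternative. Either $\hs$ is infinite to the right of $\tau$, and then
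$\gss=\tau|\cdot|$, or $\hs$ crosses the level $\lambda$ at $\tau$ with largest
subgradient $\mu$. In the second case, the corresponding supporting line gives
inequality \eqref{eq:key}, from which the formulas can be read off.

\appendix

\section{Technical Material}\label{app:facts}

We use the following standard properties of a function $\omega\in\Gamma$.
\begin{enumerate}[label=(F\arabic*),leftmargin=36pt]
  \item\label{f:dual}
  We have $\omega^\star\in\Gamma$, $\omega^{\star\star}=\omega$, and
  \[
    z\in\partial\omega(x)\iff\omega(x)=zx-\omega^\star(z)
    \iff x\in\partial\omega^\star(z)
  \]
  \cite[Chapter~4]{Beck}. Thus $\omega(x)$ is the supremum of
  $z\mapsto zx-\omega^\star(z)$, and $\partial\omega(x)$ is the set of its
  maximizers.
  \item\label{f:int}
  The set $\partial\omega(x)$ is a closed, possibly empty, interval. If $x$ is
  interior to $\dom\omega$, this interval is nonempty and bounded, and $\omega$
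  is continuous at $x$ \cite[Chapters~2 and~3]{Beck}.
  \item\label{f:prox}
  For $\gamma>0$, we have $p=\prox_{\gamma\omega}(x)$ if and only if
  $(x-p)/\gamma\in\partial\omega(p)$. Moreover, Moreau's identity
  $\prox_{\gamma\omega^\star}(z)=z-\gamma\prox_{\omega/\gamma}(z/\gamma)$ holds
  \cite[Theorems~6.39 and~6.45]{Beck}.
\end{enumerate}
Our hypotheses give $h\in\Gamma$ and $\hs(0)=-\inf h=0$. Since $h$ and $g$ are
even, so are $\hs$, $\gs$ and $\gss$, and the subdifferentials and proximal
operators of $h$, $\hs$, $\gs$ and $\gss$ are odd. It is therefore enough to
prove each formula for nonnegative arguments.

\section{Some Properties of \texorpdfstring{$\tau$ and $\mu$}{tau and mu}}
\label{app:param}

The first lemma identifies $\tau$ with what economists call the minimal average
cost.

\begin{lemma}\label{l:tau}
The parameter $\tau$ equals $\inf_{x>0}\,(h(x)+\lambda)/x$ and lies in $\R_+$.
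For $z\ge0$, we have $\hs(z)\le\lambda$ if and only if $z\le\tau$.
\end{lemma}

\begin{proof}
By (H1), the infimum is finite and nonnegative. The inequality
$\hs(z)\le\lambda$ says that $zx\le h(x)+\lambda$ for all $x$. When $z\ge0$,
this is automatic for $x\le0$, so it holds exactly when $z$ is at most the
infimum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:conj}]
Since $h(0)=0$, we have $g=\min\{\eta(\cdot=0),\,h+\lambda\}$. Conjugation
turns a minimum into a maximum, so $\gs=\max\{0,\hs-\lambda\}$, whose domain is
that of $\hs$. Its zeros are given by Lemma~\ref{l:tau} and symmetry.
\end{proof}

In particular $\gs\in\Gamma$, so that $\gss\in\Gamma$ has conjugate $\gs$ by
\ref{f:dual}. The second lemma is the alternative on which everything rests.

\begin{lemma}\label{l:mu}
One of the following holds.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
  \item $\mu=+\infty$, and $\hs(z)=+\infty$ for all $z>\tau$.
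  \item $0<\mu<+\infty$, $\tau>0$, $\hs(\tau)=\lambda$ and
  $\mu\in\partial\hs(\tau)$. In this case, \eqref{eq:key} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\hs=+\infty$ to the right of $\tau$. Any number larger than a
subgradient of $\hs$ at $\tau$ is then again a subgradient. So
$\partial\hs(\tau)$ is empty or unbounded above, and \eqref{eq:mu} gives
$\mu=+\infty$ either way.

Otherwise, $\hs(z_0)<+\infty$ for some $z_0>\tau$, and $\tau$ is interior to
$[-z_0,z_0]\subseteq\dom\hs$. By \ref{f:int}, $\hs$ is continuous at $\tau$ and
has a largest subgradient $s$ there. Continuity and Lemma~\ref{l:tau} give
$\hs(\tau)=\lambda$, whence
\[
  \forall z\in\R:\quad \hs(z)\ge\lambda+s(z-\tau).
\]
Taking $z=0$ yields $s\tau\ge\lambda>0$. Hence $\tau>0$ and $\mu=s>0$, and the
displayed inequality rearranges to \eqref{eq:key}.
\end{proof}

\section{Characterization of \texorpdfstring{$\gss$}{g**}}

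\subsection{Proof of Propositions~\ref{p:biconj} and~\ref{p:subbiconj}}
\label{app:main}

Taking biconjugates in $h\le g\le h+\lambda$ gives $h\le\gss\le h+\lambda$, so
$\dom\gss=\dom h$. Now fix $x\ge0$ and let
\[
  \varphi(z)=zx-\gs(z),\qquad \psi(z)=zx-\hs(z)+\lambda .
\]
By \ref{f:dual}, applied to $\gss$ and to $h+\lambda$,
\begin{align*}
  \gss(x)&=\sup\varphi,&\partial\gss(x)&=\argmax\varphi,\\
  h(x)+\lambda&=\sup\psi,&\partial h(x)&=\argmax\psi.
\end{align*}
If $x=0$, then $\varphi=-\gs$ has maximum $0$, attained exactly on
$[-\tau,\tau]$. Let $x>0$. Proposition~\ref{p:conj} gives
\begin{equation}\label{eq:phi}
  \varphi(z)\le zx<\tau x\ \text{ for }z<\tau,\qquad
  \varphi(\tau)=\tau x,\qquad
  \varphi(z)=\psi(z)\ \text{ for }z>\tau.
\end{equation}
\begin{itemize}[leftmargin=18pt]
  \item Case $x<\mu$. For $z>\tau$ we have $\psi(z)<\tau x$: under
  alternative~(a) of Lemma~\ref{l:mu} because $\psi(z)=-\infty$, and under~(b)
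  by \eqref{eq:key}. So $\tau$ is the only maximizer of $\varphi$, which means
  that $\gss(x)=\tau x$ and $\partial\gss(x)=\{\tau\}$.

  \item Case $x\ge\mu$. Alternative~(b) holds. Thus $\psi(\tau)=\tau x$, and
  \eqref{eq:key} gives $\psi(z)\le\tau x$ for $z<\tau$. In view of
  \eqref{eq:phi}, both suprema may be restricted to $[\tau,+\infty[$, where
  $\varphi=\psi$. As $\varphi$ has no maximizer below $\tau$, we obtain
  \begin{equation}\label{eq:tail}
    \gss(x)=h(x)+\lambda,\qquad
    \partial\gss(x)=\partial h(x)\cap[\tau,+\infty[.
  \end{equation}
  If $x>\mu$, then \eqref{eq:key} gives $\psi(z)<\tau x$ for $z<\tau$, so the
  intersection is all of $\partial h(x)$. If $x=\mu$, then \eqref{eq:key} shows
  that $\tau$ maximizes $\psi$. Hence $\gss(\mu)=\tau\mu$ and
  $\tau\in\partial h(\mu)$, and the intersection is $[\tau,\kappa]$ by
  \ref{f:int} and \eqref{eq:kappa}.\qed
\end{itemize}

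\begin{remark}
It is noted in \cite{EGH} that (H5) can be relaxed. The argument above proves
both formulas for $x>0$ without it. Indeed, symmetry served on this half-line
only to place $\tau$ in the interior of $\dom\hs$ in Lemma~\ref{l:mu}. One can
instead observe that $\hs(tz_0)\le t\hs(z_0)\le\lambda$ for small $t>0$, so
that $0<\tau<z_0$.
\end{remark}

\subsection{Proof of Proposition~\ref{p:proxbiconj}}\label{app:prox}

Let $x\ge0$ and let $p$ be the claimed value. By \ref{f:prox}, we must check
that $z=(x-p)/\gamma$ belongs to $\partial\gss(p)$. In the first case, $p=0$
and $z\in[0,\tau]$. In the second, $0<p\le\mu$ and $z=\tau$.
Proposition~\ref{p:subbiconj} covers both.

In the third case, $\mu$ is finite, $z\in\partial h(p)$ and
$\tau\in\partial h(\mu)$. Adding the two subgradient inequalities gives
$(p-\mu)(z-\tau)\ge0$, while
\[
  (p-\mu)+\gamma(z-\tau)=x-\mu-\gamma\tau>0 .
\]
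Hence $p\ge\mu$ and $z\ge\tau$, and \eqref{eq:tail} gives
$z\in\partial\gss(p)$.\qed

\section{Characterization of \texorpdfstring{$\gs$}{g*}}\label{app:conj}

\subsection{Proof of Proposition~\ref{p:subconj}}

If $h\equiv0$, then $\gs=\hs=\eta(\cdot=0)$ and the claim is clear. Otherwise
$\tau>0$, because $\tau=0$ would force alternative~(a) of Lemma~\ref{l:mu},
hence $\hs=\eta(\cdot=0)$ and $h=h^{\star\star}\equiv0$.

The subdifferential of a convex function at a point depends only on its values
near that point, since local minimizers of convex functions are global. On the
open sets $\{|z|<\tau\}$ and $\{|z|>\tau\}$, the function $\gs$ equals $0$ and
$\hs-\lambda$ respectively. This gives the first and third cases.

Finally, $x\in\partial\gs(\tau)$ if and only if $\tau\in\partial\gss(x)$, by
\ref{f:dual}. According to Proposition~\ref{p:subbiconj}, this holds for
$x\in[0,\mu]$. It fails for $x<0$, where all subgradients of $\gss$ are at most
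$-\tau$ by \eqref{eq:phi} and symmetry. It also fails for $x>\mu$, where it
would mean $\tau\in\partial h(x)$, that is, $x\in\partial\hs(\tau)$, contrary
to \eqref{eq:mu}.\qed

\subsection{Proof of Proposition~\ref{p:proxconj}}

Moreau's identity gives
$\prox_{\gamma\gs}(z)=z-\gamma\prox_{\gss/\gamma}(z/\gamma)$. Apply
Proposition~\ref{p:proxbiconj} with parameter $1/\gamma$ at the point
$z/\gamma$. Its three cases become the three stated ranges of $|z|$, and they
give the values $z$, $\tau\sign(z)$ and
$z-\gamma\prox_{h/\gamma}(z/\gamma)=\prox_{\gamma\hs}(z)$.\qed

\begin{thebibliography}{9}

\bibitem{Beck}
Beck, A.: First-Order Methods in Optimization. SIAM (2017)

\bibitem{BBN}
Ben Mhenni, R., Bourguignon, S., Ninin, J.: Global optimization for sparse
solution of least squares problems. Optimization Methods and Software
\textbf{37}(5), 1740--1769 (2022)

\bibitem{EGH}
Elvira, C., Guyard, T., Herzet, C.: A generic branch-and-bound algorithm for
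$\ell_0$-penalized problems with supplementary material. arXiv:2506.03974
(2025)

\bibitem{FFG}
Frangioni, A., Furini, F., Gentile, C.: Approximated perspective relaxations: a
project and lift approach. Computational Optimization and Applications
\textbf{63}(3), 705--735 (2016)

\bibitem{FGGP}
Frangioni, A., Gentile, C., Grande, E., Pacifici, A.: Projected perspective
reformulations with applications in design problems. Operations Research
\textbf{59}(5), 1225--1232 (2011)

\bibitem{GHEA}
Guyard, T., Herzet, C., Elvira, C., Arslan, A.N.: A new branch-and-bound
pruning framework for $\ell_0$-regularized problems. In: Proceedings of the
International Conference on Machine Learning, PMLR \textbf{235} (2024).
arXiv:2406.03504

\bibitem{LSS}
Lee, J., Skipper, D., Speakman, E.: Gaining or losing perspective.
arXiv:2001.01435 (2020)

\bibitem{PWE}
Pilanci, M., Wainwright, M.J., El Ghaoui, L.: Sparse learning via Boolean
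relaxations. Mathematical Programming \textbf{151}(1), 63--87 (2015)

\end{thebibliography}

\end{document}
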